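# Trace Norm Regression at the Price of a Few Ridge Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that multi-task least squares with a trace norm penalty or constraint can be solved to high accuracy with $\tilde O(s/\sqrt\gamma)$ single-response ridge regressions and matrix-vector products. Here $s$ bounds the rank of the optimal solution and $\gamma$ is a relative spectral gap. The count is polylogarithmic in the condition number of the data, on which earlier low-rank methods depend polynomially. The number of products is optimal up to logarithmic factors, even for an orthogonal design. The method extends to all smooth and strongly convex losses, again with a count that is linear in $s$ and polylogarithmic in the conditioning of the data.

## 1 Introduction

This paper studies the problem
$$
\min_{X\in\mathbb R^{d\times c}}\ F(X)=f(X)+\lambda\|X\|_*,\qquad f(X)=\frac1n\sum_{i=1}^n f_i(X^\top a_i)+\frac\mu2\|X\|_F^2, \tag{1}
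$$
with $\beta$-smooth losses $f_i$, and its version over the ball $\|X\|_*\le\tau$. It is the standard convex model for multi-task learning and reduced-rank regression. The input has $n(d+c)$ entries and a solution of rank $s$ has $s(d+c)$, yet forming one gradient takes time $ndc$. An ideal algorithm would

1. multiply the data by a number of vectors proportional to $s$,
2. converge linearly when only the optimum is known to have low rank, and
3. pay no more for ill-conditioned data than single-response regression does.

Lei, Zhuo, Caramanis, Dhillon and Dimakis [15] designed Primal-Dual Block Frank-Wolfe with such goals in mind. They aimed at a running time of roughly $s(d+c)(n+\kappa)$, where $\kappa=\beta\max_i\|a_i\|^2/\mu$.

The third goal is the obstacle. For a single response, one handles ill-conditioning by variance reduction or by preconditioning. With a trace norm, each stochastic step needs its own singular value computation, and preconditioning destroys the symmetry that makes the proximal step tractable.

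We attain all three goals by reducing (1) to ridge regression. For the quadratic loss, $\tilde O(s/\sqrt\gamma)$ ridge regressions and matrix-vector products suffice. This is also the number of products that block Lanczos needs for one truncated SVD. With an accelerated stochastic ridge solver, the running time is
$$
\tilde O\Big(\frac{s}{\sqrt\gamma}\big(n(d+c)+d\sqrt{n\kappa}\big)+\frac{(d+c)s^2}{\gamma}+\mathrm{poly}(s/\gamma)\Big).
$$
With a sketching solver, $\kappa$ appears only inside logarithms. Any one of three quantities can serve as $\gamma$: the strict complementarity gap, the ratio $\mu\sigma_{\min}(X^*)/\lambda$, or the relative target accuracy. We make no assumption on the design or on intermediate iterates. For $\alpha$-strongly convex losses the count becomes $\tilde O(s(\beta/\alpha)^3\gamma^{-3/2})$.

The proof has two ingredients. First, the optimality conditions form a Riccati equation, which places the solution close to a small rational Krylov space. Second, we learn the right-hand side of that equation one vector at a time, drawing each query at random from the current solution. A determinant argument shows that this rule is accelerated, although it uses no momentum.

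## 2 Related Work

Existing methods for (1) save either on the number of iterations or on the cost of each one.

Accelerated proximal and interior point methods [17, 23] work with full matrices. Accelerated variance reduction [1] needs $\tilde O(n+\sqrt{n\kappa})$ steps, each on a full matrix.

Block Frank-Wolfe [2] uses only rank-$s$ SVDs, but its iteration count is linear in the condition number. Garber improves the condition number that appears [9], and obtains accelerated rates after a burn-in under complementarity conditions [10]. He also proves that methods which access the regularizer only through a weak proximal oracle cannot be accelerated in general [11]. Active subspace selection [13] solves small restricted problems, as we do. To our knowledge, all earlier global complexity bounds for low-rank methods on (1) are polynomial in the conditioning of the data.

The closest work in aim is [15]. Its analysis assumes that every intermediate best response has rank at most $s$. Moreover, its stated iteration bound cannot hold when its dual block size $k$ is much smaller than $n$: after $t$ iterations its dual variable has at most $kt$ nonzero rows, while the dual optimum generally has $n$. We take the question from [15] but use none of its results.

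Regression with a rank constraint or rank penalty reduces to a single SVD [5], and Kacham and Woodruff [14] obtain running times of a shape similar to ours for its operator norm version. The trace norm problem has no such closed form.

Several of our tools are classical. Lifting the trace norm to a positive semidefinite variable follows [3]. The singular value decay of Lyapunov solutions, and the ADI identity behind it, are standard [4, 22]. Our update is the symmetric rank-one formula, whose randomized versions are studied in [7, 16]. Log-determinant potentials come from quasi-Newton theory [6]. The idea of deriving acceleration from orthogonality appears in [21].

## 3 Setup

### 3.1 Notation

For matrices, $\|\cdot\|$ is the spectral norm, $\sigma_i$ is the $i$-th singular value, and $\sigma_{\min}$ is the smallest nonzero one. For $H\succeq0$ we write $\|X\|_H^2=\langle X,HX\rangle$. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$. The matrix $A$ has rows $a_i^\top$, and
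$$
H=\tfrac\beta nA^\top A+\mu I,\qquad \mu I\preceq H\preceq\chi\mu I,\qquad \chi\le1+\kappa .
$$

We count operations in exact real arithmetic. A quantity is called *polynomial* if it is polynomially bounded in the dimensions, the inverse accuracy, the inverse failure probability, and the numerical parameters of the instance and their reciprocals. The notation $\tilde O$ hides powers of the logarithm of such a quantity.

A *ridge solve* applies $(H+tI)^{-1}$, for some $t\ge0$, to one vector with any prescribed inverse-polynomial error. It can be done

- (a) in time $\tilde O(d(n+\sqrt{n\kappa}))$ by Katyusha [1], or
- (b) in time $\tilde O(\mathrm{nnz}(A)+d^2)$ by sketched preconditioning, after $\tilde O(\mathrm{nnz}(A)+d^\omega)$ work per shift $t$ [8, 20].

We use only $\tilde O(1)$ distinct shifts. Both solvers are linear in the right-hand side once their random choices and iteration counts are fixed. By a union bound over the coordinate vectors, each is then a fixed matrix close to $(H+tI)^{-1}$. Reversing its computation applies its transpose at the same cost.

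### 3.2 A Theoretical Vignette

Take $f_i(z)=\frac\beta2\|z-y_i\|^2$, let $Y$ have rows $y_i^\top$, and put $C=\frac\beta nA^\top Y$. Then (1) becomes
$$
\min_X\ \tfrac12\|X\|_H^2-\langle C,X\rangle+\lambda\|X\|_* . \tag{2}
$$
If $H=I$, the solution soft-thresholds $C$, so its rank is the number of singular values of $C$ above $\lambda$. Nearly the same holds for every $H$.

To see why, let $\lambda=1$, $P=(X^*X^{*\top})^{1/2}$ and $G=C-HX^*$. Optimality gives $X^*=PG$, hence $C=(I+HP)G$. Also $GG^\top$ is the identity on the range of $P$. As quadratic forms on that range, it follows that
$$
HP+PH\ \preceq\ HP+PH+HP^2H\ =\ CC^\top-I .
$$
So $P$ is dominated by the solution of a Lyapunov equation with a low-rank right-hand side. This yields the following statement.

**Proposition 3.1.** *Let $k_0$ be the number of singular values of $C$ above $\lambda$. The solution of (2) has rank at least $k_0$, and for every integer $q\ge1$,*
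$$
\sigma_{k_0q(1+\lfloor\log_2\chi\rfloor)+1}(X^*)\le 3^{-q}\,\|C\|_F^2/(\lambda\mu).
$$

The same reasoning shows that all the auxiliary problems below have solutions of low numerical rank. We therefore do not need to assume this.

## 4 Methodology

In Sections 4.1–4.3 we treat (2), rescaled so that $\lambda=1$ and $I\preceq H\preceq\chi I$. All proofs are in the Appendix.

### 4.1 Riccati Formulation

For $P\succeq0$ define
$$
K(P)=P(I+HP)^{-1}=H^{-1}-(H+HPH)^{-1}.
$$
This map preserves ranges and is a bijection from the positive semidefinite cone onto $\mathcal D=\{K:0\preceq K\prec H^{-1}\}$. For $\Gamma\succeq0$ and $K=K(P)$ put
$$
J_\Gamma(K)=\operatorname{tr}P-\langle\Gamma,K\rangle .
$$

**Lemma 4.1.** *The function $J_\Gamma$ has a unique minimizer $K_\Gamma=K(P_\Gamma)$ on $\mathcal D$, and $\operatorname{tr}P_\Gamma\le\operatorname{tr}\Gamma$. The matrix $Z=(I+HP_\Gamma)(I+P_\Gamma H)-\Gamma$ satisfies $Z\succeq0$ and $ZP_\Gamma=0$. For all $K\in\mathcal D$,*
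$$
J_\Gamma(K)-J_\Gamma(K_\Gamma)\ \ge\ \langle Z,K\rangle+\|K-K_\Gamma\|_F^2/\chi . \tag{3}
$$
*If $\Gamma=CC^\top$, the solution of (2) is $X^*=K_\Gamma C$, and $X^*X^{*\top}=P_\Gamma^2$.*

The responses now enter only through the linear term $\langle CC^\top,K\rangle$. Replacing $CC^\top$ by an upper bound gives a lower model of the objective.

### 4.2 The Sampled Riccati Method

We maintain an upper bound $\Gamma_j\succeq CC^\top$. It is a multiple of the identity plus a matrix with range in a small subspace $\mathcal Z_j$. The minimizer of such a model lies, up to a tiny error, in the *rational Krylov space* of $\mathcal Z_j$. This space is defined in Appendix A.2 and takes $\tilde O(1)$ ridge solves per dimension of $\mathcal Z_j$ to build. We minimize the model there, sample a vector from the minimizer, and make $\Gamma_j$ exact on that vector.

> **Algorithm 1: Sampled Riccati Method**
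>
> **Input:** $H$, $C$, and $k,\gamma$ with $\sigma_{k+1}(C)^2\le1-\gamma$.
>
> **Initialize:** By block Krylov iteration, find $V$ with $\tilde O(k)$ orthonormal columns and $\|C(I-VV^\top)\|^2\le1-\gamma/2$. Set $B=CVV^\top C^\top$, $\Gamma_0=B+(1-\gamma/2)I$ and $\mathcal Z_0=\operatorname{range}B$.
>
> **For** $j=0,1,\dots,T$:
>
> 1. Let $\mathcal U_j$ be the rational Krylov space of $\mathcal Z_j$. Let $K_j$ minimize $J_{\Gamma_j}$, to accuracy $\xi/2$, among matrices with range in $\mathcal U_j$.
> 2. Draw $w\sim\mathcal N(0,K_j)$ and compute $z=(\Gamma_j-CC^\top)w$.
> 3. Set $\Gamma_{j+1}=\Gamma_j-zz^\top/(w^\top z)$, with no change if $z=0$. Set $\mathcal Z_{j+1}=\mathcal Z_j+\operatorname{span}\{z\}$.
>
> **Output:** $K_TC$ in factored form.

The tolerance $\xi$ is inverse-polynomial and is fixed in Appendix A.3.

### 4.3 Theoretical Analysis

Let $R_j=\Gamma_j-CC^\top$. Let $v_j=\min J_{\Gamma_j}$ and $v=\min J_{CC^\top}$. We track the gap $\Delta_j=v-v_j$ and the model error $e_j=\langle R_j,K_j\rangle$. Progress on a subspace is measured by a regularized log-determinant of $R_j$ restricted to it. On a subspace of dimension $\tilde O(k)$, this potential can fall by only $\tilde O(k)$ in total.

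**Progress at the optimum.** There is a fixed subspace of dimension $\tilde O(k)$ on which the potential falls by about $\Delta_j/e_j$ in expectation. Steps with a small model error make progress here.

**Progress at the model.** Each earlier model $\Gamma_i$ also has such a subspace. Its potential falls by a constant whenever $e_j$ is much larger than $(v_j-v_i)/\gamma$. Steps with a large model error make progress here.

**Overall progress.** We change the reference model $i$ each time the gap shrinks by a $\sqrt\gamma$ fraction. The two bounds then balance at $e_j\approx\Delta_j/\sqrt\gamma$.

**Theorem 4.2.** *Suppose $\sigma_{k+1}(C)^2\le(1-\gamma)\lambda^2$, where $k\ge1$ and $0<\gamma\le1$. For a suitable $T=\tilde O(k/\sqrt\gamma)$, Algorithm 1 returns $X$ with $\|X-X^*\|_F\le\epsilon$ with high probability. It uses $\tilde O(T)$ products of $C$, $C^\top$ and $H$ with vectors, $\tilde O(T)$ ridge solves, and $\tilde O((d+c)T^2)+\mathrm{poly}(T)$ further operations.*

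For example, let $\beta=1$ and $Y=AX^\circ+\mathcal E$, with $\operatorname{rank}X^\circ\le s$. The usual statistical choice of penalty is $\lambda\ge2\|A^\top\mathcal E\|/n$ [19]. Then $\sigma_{s+1}(C)\le\lambda/2$. So for every design, the estimator can be computed to high accuracy from $\tilde O(s)$ ridge regressions.

A known lower bound for PCA [24] implies that the number of products cannot be improved beyond logarithmic factors.

**Proposition 4.3.** *Let $\gamma\le1/12$, let $d=c$ be at least a suitable polynomial in $k$ and $1/\gamma$, and let $\epsilon$ be a small constant times $\gamma^2$. Consider a randomized algorithm that sees $C$ only through products with vectors and solves every instance of Theorem 4.2 with probability $2/3$. It needs $\Omega(k\log d/\sqrt\gamma)$ products, even when $H=I$ and $\operatorname{rank}X^*=k$.*

### 4.4 Extension to General Losses and to the Trace Norm Ball

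We now return to (1), with assumptions on the losses and on the optimum only.

**Assumption 4.4.**

- Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and its value and gradient cost $O(c)$ operations. Put $\rho=\beta/\alpha$.
- The optimum satisfies $1\le\operatorname{rank}X^*\le s$.
- The number $\gamma\in(0,1]$ satisfies at least one of the following:
  - (i) $\sigma_{s+1}(\nabla f(X^*))^2\le(1-\gamma)\lambda^2$;
  - (ii) $\gamma\le\mu\sigma_{\min}(X^*)/\lambda$;
  - (iii) $\gamma\le\epsilon/(\lambda\|X^*\|_*)$.

Condition (i) is a weak form of strict complementarity. Conditions (ii) and (iii) always hold for some $\gamma>0$. If the valid case is unknown, one can run all three and keep the best output.

Proximal gradient descent in the $H$-norm needs only $\tilde O(\rho)$ steps, each of the form (2). However, these steps may have solutions of high rank. We prevent this by reweighting the trace norm away from the current leading subspaces. The reweighting is cheap at $X^*$, because $X^*$ has low rank.

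> **Algorithm 2: One Phase for General Losses**
>
> **Input:** $X_0$ with $F(X_0)-F(X^*)\le E$, and a number $\bar\lambda\in[\lambda,2\lambda]$.
>
> 1. Let $\Pi_1$ and $\Pi_2$ project onto the ranges of the best rank-$s$ approximations of $X_0$ and $H^{1/2}X_0$. In case (iii), set $\Pi_1=0$ instead.
> 2. Set $\gamma'=0$ in case (i), and $\gamma'=\gamma/64$ otherwise. Set $\nu=0$ if $\rho=1$, and $\nu=E/(512\rho s\bar\lambda^2)$ otherwise. Put
> $$S=I+\gamma'(I-\Pi_1)+\nu H^{1/2}(I-\Pi_2)H^{1/2}.$$
> 3. For $t=0,\dots,\lceil8\rho\rceil-1$, use Algorithm 1 to compute
> $$X_{t+1}\approx\arg\min_X\ \langle\nabla f(X_t),X\rangle+\tfrac12\|X-X_t\|_H^2+\lambda\|S^{1/2}X\|_* .$$
>
> **Output:** the average of $X_1,\dots,X_{\lceil8\rho\rceil}$.

We start at zero with any polynomial bound $E\ge\|\nabla f(0)\|_F^2/(2\mu)$. We halve $E$ after each phase until $E\le\epsilon$.

**Theorem 4.5.** *Under Assumption 4.4, this procedure returns $X$ with $F(X)-F(X^*)\le\epsilon$ with high probability. It uses $T$ ridge solves and $T$ operations of cost $O(\mathrm{nnz}(A)+nc)$, where*
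$$
T=\tilde O\big(s/\sqrt\gamma\big)\quad\text{for the quadratic loss},\qquad T=\tilde O\big(s\rho^3/\gamma^{3/2}\big)\quad\text{in general}.
$$
*It uses $\tilde O((d+c)T^2)+\mathrm{poly}(T)$ further operations.*

*The same bounds hold for minimizing $f$ over $\|X\|_*\le\tau$, provided (i) or (ii) holds with $\lambda=\|\nabla f(X^*)\|>0$.*

For the quadratic loss, $nc$ can be replaced by $\mathrm{nnz}(Y)$. Table 1 lists the resulting running times.

| Algorithm | Running time |
|---|---|
| Accelerated proximal gradient | $\sqrt\chi\,(ndc+dc\min\{d,c\})$ |
| Katyusha [1] | $dc(n+\sqrt{n\kappa})$, plus a full SVD per step |
| Block Frank-Wolfe [2] | $s\chi\,n(d+c)$, times the Lanczos depth of an SVD |
| Target of [15] (see Section 2) | $s(d+c)(n+\kappa)$, not counting Lanczos depth |
| Theorem 4.5, solver (a) | $s\gamma^{-1/2}\big(n(d+c)+d\sqrt{n\kappa}\big)$ |
| Theorem 4.5, solver (b) | $s\gamma^{-1/2}\big(\mathrm{nnz}(A)+\mathrm{nnz}(Y)+d^2\big)+d^\omega$ |

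*Table 1: Quadratic loss, with logarithmic factors omitted. The last two rows also have the additive term $(d+c)s^2/\gamma+\mathrm{poly}(s/\gamma)$.*

## 5 Conclusion

Trace norm regression with an arbitrary design needs, up to logarithms, as many matrix-vector products as one truncated SVD. Ill-conditioning is paid for only inside single-response ridge solves.

Three limitations remain. We do not cover losses without a curvature lower bound, such as the smoothed hinge and logistic losses. We do not know whether the exponent $3/2$ is necessary for general losses. We have also not optimized the additive $\mathrm{poly}(T)$ term.

## References

[1] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[2] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

[3] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. Machine Learning, 2008.

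[4] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.

[5] F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Statist., 2011.

[6] R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., 1989.

[7] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503.

[8] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC, 2013.

[9] D. Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075.

[10] D. Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821.

[11] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

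[12] N. Hale, N. Higham, L. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. SIAM J. Numer. Anal., 2008.

[13] C.-J. Hsieh, P. Olsen. Nuclear norm minimization via active subspace selection. ICML, 2014.

[14] P. Kacham, D. Woodruff. Reduced-rank regression with operator norm error. arXiv:2011.04564.

[15] Q. Lei, J. Zhuo, C. Caramanis, I. Dhillon, A. Dimakis. Primal-dual block Frank-Wolfe. arXiv:1906.02436.

[16] D. Lin, H. Ye, Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. JMLR, 2022.

[17] Z. Lu, R. Monteiro, M. Yuan. Convex optimization methods for dimension reduction and coefficient estimation in multivariate linear regression. arXiv:0904.0691.

[18] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.

[19] S. Negahban, M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. Ann. Statist., 2011.

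[20] J. Nelson, H. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS, 2013.

[21] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[22] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. Systems Control Lett., 2000.

[23] T. K. Pong, P. Tseng, S. Ji, J. Ye. Trace norm regularization: reformulations, algorithms, and multi-task learning. SIAM J. Optim., 2010.

[24] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

## Appendix A: Proofs

### A.1 Derivation of the Riccati Formulation

Since $I+HP=H^{1/2}(I+H^{1/2}PH^{1/2})H^{-1/2}$, every $P\succeq0$ satisfies
$$
\|(I+HP)^{-1}\|\le\sqrt\chi . \tag{4}
$$

*Proof of Lemma 4.1.* Every $K\in\mathcal D$ satisfies $K\preceq I$, so $J_\Gamma(K(P))\ge\operatorname{tr}P-\operatorname{tr}\Gamma$. Also $J_\Gamma(0)=0$. Hence a minimizer exists, and it satisfies the trace bound.

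Let $K=K(P)$, $K'=K(P')$ and $\Delta=K-K'$. Put $D=H^{-1}-K$ and $D'=H^{-1}-K'$, so that $D^{-1}=H+HPH$. Multiply the identity
$$
D^{-1}-D'^{-1}=D'^{-1}(\Delta+\Delta D^{-1}\Delta)D'^{-1}
$$
by $H^{-1}$ on both sides and take traces. This gives
$$
\operatorname{tr}P-\operatorname{tr}P'=\langle(I+HP')(I+P'H),\Delta\rangle+\|D^{-1/2}\Delta(I+HP')\|_F^2 .
$$
The last term is at least $\|\Delta\|_F^2/\chi$, by $D^{-1}\succeq I$ and (4). So $J_\Gamma$ is strongly convex, with gradient $Z$ at its minimizer. The set $\mathcal D$ is relatively open in the positive semidefinite cone. The optimality conditions are therefore $Z\succeq0$ and $ZK_\Gamma=0$, and the latter is equivalent to $ZP_\Gamma=0$. Inequality (3) follows.

Now let $\Gamma=CC^\top$ and $P=P_\Gamma$. Put $G=(I+HP)^{-1}C$ and $X=PG=K_\Gamma C$. Then $C-HX=G$. Because $ZP=0$,
$$
I-GG^\top=(I+HP)^{-1}Z(I+PH)^{-1}=Z .
$$
Hence $\|G\|\le1$ and $GG^\top P=P$. It follows that $XX^\top=P^2$ and $\langle G,X\rangle=\operatorname{tr}P=\|X\|_*$. Thus $G\in\partial\|X\|_*$, and $X$ solves (2). ∎

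### A.2 Rational Krylov Spaces

Fix $\eta\in(0,1)$. Let $t_1,\dots,t_\ell$ be the list $1,2,4,\dots,2^{\lfloor\log_2\chi\rfloor}$, repeated $\lceil\log_3(1/\eta)\rceil$ times. Define
$$
\varphi_i(x)=\frac1{x+t_i}\prod_{l<i}\frac{x-t_l}{x+t_l},\qquad r(x)=\prod_{l\le\ell}\frac{x-t_l}{x+t_l}.
$$
We have $|r|\le1$ on $[0,\infty)$. We also have $|r|\le\eta$ on $[1,\chi]$, because each repetition contributes a factor of modulus at most $1/3$. Telescoping the identity
$$
1-\frac{(x-t_i)(t-t_i)}{(x+t_i)(t+t_i)}=\frac{2t_i(x+t)}{(x+t_i)(t+t_i)}
$$
gives
$$
\frac1{x+t}=\sum_{i=1}^\ell2t_i\varphi_i(t)\varphi_i(x)+\frac{r(t)r(x)}{x+t}. \tag{5}
$$

Let $z_1,\dots,z_m$ be an orthonormal basis of $\mathcal Z$. A *rational Krylov space* of $\mathcal Z$ is the span of any $\ell m$ vectors $u_{ia}$ with
$$
\|u_{ia}-\varphi_i(H)z_a\|\le\eta/(2\ell\chi\sqrt d).
$$
For each $z_a$, we compute these vectors with $\ell$ ridge solves by the recursion
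$$
y_0=z_a,\qquad u_{ia}=(H+t_iI)^{-1}y_{i-1},\qquad y_i=y_{i-1}-2t_iu_{ia}.
$$
The exact map $y_{i-1}\mapsto y_i$ is a contraction, so errors accumulate additively and inverse-polynomial accuracy suffices.

**Lemma A.1.** *Let $\mathcal U$ be a rational Krylov space of $\mathcal Z$. If $\Sigma\succeq0$ and the columns of $H\Theta+\Theta\Sigma$ lie in $\mathcal Z$, then $\|(I-\Pi_{\mathcal U})\Theta\|_F\le2\eta\|\Theta\|_F$.*

*Proof.* After an orthogonal change of basis on the right, $\Sigma$ is diagonal. Each column of $\Theta$ is then $y=(H+tI)^{-1}z$, with $t\ge0$ and $z\in\mathcal Z$. By (5),
$$
y=\sum_i2t_i\varphi_i(t)\,\varphi_i(H)z+r(t)r(H)y .
$$
The last term has norm at most $\eta\|y\|$. Each $\varphi_i(H)z$ is within $\eta\|z\|/(2\ell\chi)$ of $\mathcal U$. Since $t_i\le\chi$,
$$
|2t_i\varphi_i(t)|\,\|z\|\le\frac{2t_i(\chi+t)}{t+t_i}\|y\|\le2\chi\|y\| .
$$
So $y$ is within $2\eta\|y\|$ of $\mathcal U$. Summing the squares over the columns proves the claim. ∎

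**Lemma A.2.** *Let $\Gamma\succeq0$ and $P=P_\Gamma$.*

*(a) If $\Gamma\preceq I+B$, where $B\succeq0$ has rank at most $k$, then $\sigma_{k\ell+1}(P)\le\eta\|B\|_F$.*

*(b) If $\Gamma-\theta I$ has range in $\mathcal Z$ for some $\theta\in[0,1]$, then $\|(I-\Pi_{\mathcal U})P\|_F\le2\eta\|P\|_F$ for any rational Krylov space $\mathcal U$ of $\mathcal Z$.*

*Proof.* We may assume $P\ne0$. Write $P=UpU^\top$ with $U^\top U=I$ and $p\succ0$. Let $h=U^\top HU$, so that $I\preceq h\preceq\chi I$. The equation $ZU=0$ reads
$$
(HUp+U)(I+ph)=\Gamma U. \tag{6}
$$

(a) Multiply (6) by $U^\top$ and drop the term $hp^2h\succeq0$. This gives $hp+ph\preceq b:=U^\top BU$. Let $\bar p$ solve $h\bar p+\bar ph=b$. Then $\|\bar p\|_F\le\|b\|_F/2$, and
$$
\bar p-p=\int_0^\infty e^{-th}(b-hp-ph)e^{-th}\,dt\succeq0 .
$$
Apply Lemma A.1 to $\bar p$, with $h$ in place of $H$ and $\mathcal Z=\operatorname{range}b$. We get $\sigma_{k\ell+1}(p)\le\sigma_{k\ell+1}(\bar p)\le2\eta\|\bar p\|_F\le\eta\|B\|_F$.

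(b) Put $\Theta=Up$ and $\Sigma=p^{-1}-\theta(p+php)^{-1}\succeq0$. By (6),
$$
H\Theta+\Theta\Sigma=(\Gamma-\theta I)U(I+ph)^{-1}.
$$
The columns on the right lie in $\mathcal Z$. Apply Lemma A.1 and use $P=\Theta U^\top$. ∎

*Proof of Proposition 3.1.* Optimality gives $\|C-HX^*\|\le\lambda$, so $k_0\le\operatorname{rank}X^*$. For the decay, replace $H$, $C$, $X$ by $H/\mu$, $C/\lambda$, $\mu X/\lambda$. Apply Lemma A.2(a) with $B$ the positive part of $CC^\top-I$ and $\eta=3^{-q}$. By Lemma 4.1, $X^*$ and $P$ have the same nonzero singular values. Undoing the scaling gives the bound. ∎

### A.3 Initialization and Model Minimization

We use the following result of [18]. Given a matrix $W$, an integer $k$ and $\delta\in(0,1)$, block Krylov iteration takes $\tilde O(k/\sqrt\delta)$ products with $W$ and $W^\top$. With probability $99/100$ it returns $V$ with $k$ orthonormal columns such that $\|(I-VV^\top)W\|\le(1+\delta)\sigma_{k+1}(W)$. It also estimates each $\sigma_i(W)^2$, $i\le k$, to within $\delta\sigma_{k+1}(W)^2$. Its other work is an orthogonalization and a small SVD.

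Take $W=C^\top C$ and $\delta=\gamma/2$. Then $\|C(I-VV^\top)\|^2\le(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. Taking the span of independent runs makes the failure probability as small as desired. This multiplies $k$ by a logarithm, and we keep calling the result $k$.

Write $\Gamma_*=CC^\top$, and let $N_i=I+B-\Gamma_i$ for $i\in\{0,1,\dots\}\cup\{*\}$. The initialization gives $R_0\succeq0$. The update is
$$
R_{j+1}=R_j-R_jww^\top R_j/(w^\top R_jw),
$$
so $0\preceq R_{j+1}\preceq R_j$ by Cauchy–Schwarz. Consequently
$$
\tfrac\gamma2I=N_0\preceq N_j\preceq N_*\preceq I,\qquad R_j=N_*-N_j\preceq N_* . \tag{7}
$$
The functions $J_{\Gamma_j}$ increase with $j$ and are bounded above by $J_{\Gamma_*}$. So $\Delta_j$ is nonnegative and nonincreasing.

Assume $\epsilon\le1$ and set
$$
M=\max\{2,d,\chi,1/\gamma,\operatorname{tr}\Gamma_0\},\qquad \epsilon'=\frac{\epsilon^2}{4M^2},\qquad \xi=\frac{\sqrt\gamma\,\epsilon'}{12},\qquad \eta=\frac{\xi}{18M^6}.
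$$
Then $\|\Gamma_i\|_F$, $\|B\|_F$, $\operatorname{tr}P_{\Gamma_i}$ and $\Delta_0$ are all at most $M$.

**Lemma A.3.** *Step 1 of Algorithm 1 gives $J_{\Gamma_j}(K_j)\le v_j+\xi$. Given the compressions of $H$ and $\Gamma_j$ to $\mathcal U_j$, it takes $\mathrm{poly}(\ell(k+j),\log(M/\xi))$ operations.*

*Proof.* Let $P=P_{\Gamma_j}$ and $\tilde P=\Pi_{\mathcal U_j}P\Pi_{\mathcal U_j}$, so that $\operatorname{tr}\tilde P\le\operatorname{tr}P$. Lemma A.2(b) with $\theta=1-\gamma/2$ gives $\|P-\tilde P\|_F\le4\eta M$. Moreover,
$$
K(P)-K(\tilde P)=(I+\tilde PH)^{-1}(P-\tilde P)(I+HP)^{-1}.
$$
By (4), restricting to $\mathcal U_j$ raises the minimum by at most $4\eta M^3\le\xi/2$.

Let $U$ be an orthonormal basis of $\mathcal U_j$ and $h=U^\top HU$. Then $K(UpU^\top)=Up(I+hp)^{-1}U^\top$. Up to a constant, the restricted objective is
$$
\operatorname{tr}p+\langle U^\top\Gamma_jU,(h+hph)^{-1}\rangle .
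$$
This function is convex and $\mathrm{poly}(M)$-Lipschitz on $\{p\succeq0:\operatorname{tr}p\le M\}$, a set that contains its minimizer. The ellipsoid method gives the stated cost. ∎

### A.4 Progress at the Optimum and at the Model

The first lemma says that near-minimizers are concentrated on a small subspace. It is essential for the accelerated rate that the objective gap appears with coefficient exactly one.

**Lemma A.4.** *For $i\in\{0,1,\dots\}\cup\{*\}$ there is a subspace $\mathcal S_i$ of dimension at most $k(2\ell+1)$, determined by $\Gamma_i$ and $B$, with the following property. Whenever $K=LL^\top\in\mathcal D$, we can write $L=L_1+L_2$, where the columns of $L_1$ lie in $\mathcal S_i$, $\|L_1\|_F^2\le2M^2$, and*
$$
\|L_2\|_{N_i}^2\le J_{\Gamma_i}(K)-\min J_{\Gamma_i}+\xi .
$$

*Proof.* Let $P$ and $Z$ be given by Lemma 4.1 for $\Gamma_i$. By (7), $\Gamma_i\preceq I+B$. Lemma A.2(a) therefore gives a spectral splitting $P=P_1+P_2$ with $\operatorname{rank}P_1\le k\ell$ and $\|P_2\|\le\eta M$. Define
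$$
\mathcal T=\operatorname{range}B+\operatorname{range}P_1+\operatorname{range}(HP_1),\qquad \mathcal S_i=N_i^{-1}\mathcal T .
$$
We have $Z-N_i=HP+PH+HP^2H-B$. For $x\perp\mathcal T$ this gives
$$
\|(Z-N_i)x\|=\|(HP_2+P_2H+HP_2^2H)x\|\le3\eta M^4\|x\| .
$$

Let $L_1$ be the columnwise projection of $L$ onto $\mathcal S_i$ in the $N_i$-inner product. Then the columns of $L_2$ are orthogonal to $\mathcal T$, and $\langle L_1,N_iL_2\rangle=0$. By (7), both $\|L_1\|_F^2$ and $\|L_2\|_F^2$ are at most $(2/\gamma)\operatorname{tr}K\le2M^2$. Since $Z\succeq0$,
$$
\langle Z,K\rangle=\langle L_1,ZL_1\rangle+\langle2L_1+L_2,ZL_2\rangle\ge\|L_2\|_{N_i}^2-18\eta M^6 .
$$
Now apply (3). ∎

Let $\zeta=\xi/(2M^2)$. For a subspace $\mathcal S$ with orthonormal basis $Q$, define
$$
\Psi_j(\mathcal S)=\log\det(I+Q^\top R_jQ/\zeta).
$$
This is nonincreasing in $j$. For $\mathcal S=\mathcal S_i$ it lies in $[0,\Psi_{\max}]$, where
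$$
\Psi_{\max}=k(2\ell+1)\log(1+1/\zeta)=\tilde O(k).
$$
Write $\mathbb E_j$ for expectation conditioned on everything before the $j$-th Gaussian draw.

**Lemma A.5.** *Suppose $e_j>0$ and $K_j=LL^\top$. Let $L=L_1+L_2$, where the columns of $L_1$ lie in $\mathcal S$ and $\|L_1\|_F^2\le2M^2$. Then*
$$
\mathbb E_j[\Psi_j(\mathcal S)-\Psi_{j+1}(\mathcal S)]\ge\frac{e_j-\|L_2\|_{R_j}^2-\xi}{3e_j}.
$$

*Proof.* Write $R=R_j$ and $\Omega=RQ(\zeta I+Q^\top RQ)^{-1}Q^\top R\succeq0$. Put $a=w^\top\Omega w$ and $b=w^\top Rw$. Then $\mathbb E_jb=e_j$, and $b>0$ almost surely. By the matrix determinant lemma, the potential falls by $-\log(1-a/b)\ge a/b$.

A positive semidefinite quadratic form in a centered Gaussian vector has second moment at most three times its squared mean. Two applications of Cauchy–Schwarz therefore give
$$
(\mathbb E_ja)^2\le\mathbb E_j[a/b]\ \mathbb E_j[ab]\le3\,\mathbb E_j[a/b]\ \mathbb E_ja\ \mathbb E_jb .
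$$
Hence $\mathbb E_j[a/b]\ge\mathbb E_ja/(3e_j)$. Finally,
$$
\mathbb E_ja=\langle L,\Omega L\rangle=\max_\Theta\big\{\|L\|_R^2-\|L-Q\Theta\|_R^2-\zeta\|\Theta\|_F^2\big\}.
$$
Take $\Theta=Q^\top L_1$ and use $\|L\|_R^2=e_j$. ∎

We combine these two lemmas in two ways. By Lemma A.3,
$$
0\le J_{\Gamma_*}(K_j)-v\le e_j-\Delta_j+\xi .
$$
In particular, $e_j>0$ whenever $\Delta_j>\xi$. Since $R_j\preceq N_*$, we obtain
$$
\mathbb E_j[\Psi_j(\mathcal S_*)-\Psi_{j+1}(\mathcal S_*)]\ge\frac{\Delta_j-3\xi}{3e_j}. \tag{8}
$$
For $i\le j$ we have $J_{\Gamma_i}(K_j)\le J_{\Gamma_j}(K_j)\le v_j+\xi$ and $R_j\preceq(2/\gamma)N_i$. Therefore
$$
\mathbb E_j[\Psi_j(\mathcal S_i)-\Psi_{j+1}(\mathcal S_i)]\ge\frac{e_j-\frac2\gamma(v_j-v_i+2\xi)-\xi}{3e_j}. \tag{9}
$$

### A.5 Convergence for the Quadratic Problem

*Proof of Theorem 4.2.* We bound the expected number of iterations with $\Delta_j>\epsilon'$. For each of them, $\Delta_j\in(D/2,D]$ for one of $O(\log(M/\epsilon'))$ values $D=2^{-a}M>\epsilon'$. Note that $\xi\le\sqrt\gamma D/12$. Call the iteration *light* if $e_j<5D/\sqrt\gamma$, and *heavy* otherwise. This is decided before the Gaussian draw.

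In a light iteration, the right side of (8) is at least
$$
\frac{D/4}{15D/\sqrt\gamma}=\frac{\sqrt\gamma}{60}.
$$
So the expected number of light iterations is at most $60\Psi_{\max}/\sqrt\gamma$.

For the heavy iterations, cut each interval $(D/2,D]$ into at most $1/\sqrt\gamma$ pieces of length at most $\sqrt\gamma D$. Fix a piece, and let $i$ be the first time that $\Delta_i$ lies in it. This is a stopping time. While $\Delta_j$ stays in the piece, $v_j-v_i\le\sqrt\gamma D$, so
$$
\tfrac2\gamma(v_j-v_i+2\xi)+\xi\le\tfrac52D/\sqrt\gamma .
$$
In a heavy iteration, the right side of (9) is therefore at least $1/6$. So each piece contains at most $6\Psi_{\max}$ heavy iterations in expectation.

Altogether, the expected number of iterations with $\Delta_j>\epsilon'$ is
$$
O\big(\Psi_{\max}\gamma^{-1/2}\log(M/\epsilon')\big)=\tilde O(k/\sqrt\gamma).
$$
The same bound holds conditionally from any state of the algorithm. Repeated use of Markov's inequality gives $\Delta_T\le\epsilon'$ with high probability, for some $T=\tilde O(k/\sqrt\gamma)$.

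On this event, $J_{\Gamma_T}(K_{\Gamma_*})\le v\le v_T+\epsilon'$ and $J_{\Gamma_T}(K_T)\le v_T+\epsilon'$. By (3), both matrices are within $\sqrt{\chi\epsilon'}$ of $K_{\Gamma_T}$. Thus
$$
\|K_TC-X^*\|_F\le2\sqrt{\chi\epsilon'}\,\|C\|\le2M\sqrt{\epsilon'}=\epsilon .
$$

Each iteration uses one product with each of $C^\top$ and $C$, and adds at most one basis vector to $\mathcal Z_j$. Extending $\mathcal U_j$ and the two compressions takes $\ell$ ridge solves, $\ell$ products with $H$, and $\tilde O(dT)+\mathrm{poly}(T)$ operations. Lemma A.3 bounds the cost of the small problem. Forming the output takes $\dim\mathcal U_T=\tilde O(T)$ products with $C^\top$. ∎

### A.6 Optimality of the Number of Products

*Proof of Proposition 4.3.* Put $g=6\gamma$. By [24], there is a distribution on symmetric $d\times d$ matrices $C$ with $\sigma_{k+1}\le(1-g/3)\sigma_k$, and with $\sigma_1,\sigma_k=\Theta(1)$ with high probability, that has the following property. An algorithm making at most $c_1k\log d/\sqrt g$ products finds $V$ with $k$ orthonormal columns and
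$$
\langle V,(C^2)^{1/2}V\rangle\ge(1-g/12)\sum_{i\le k}\sigma_i
$$
with probability at most $\exp(-d^{c_2})$. Here $c_1,c_2>0$ are absolute constants.

Take $H=I$, and draw $\lambda$ uniformly from a sufficiently long fixed interval $(0,c_3)$. With probability $\Omega(g)$,
$$
(1-g/6)\sigma_k\le\lambda\le(1-g/12)\sigma_k .
$$
In that case the hypothesis of Theorem 4.2 holds, the range of $X^*$ is the top $k$-dimensional singular subspace of $C$, and $\sigma_k(X^*)=\Omega(g)$. The top $k$ left singular vectors of any $\epsilon$-accurate solution then form a valid $V$. A solver with at most $c_1k\log d/\sqrt g$ products would thus find $V$ with probability $\Omega(g)$. This exceeds $\exp(-d^{c_2})$ once $d$ is a large enough polynomial in $1/g$, a contradiction. ∎

### A.7 Convergence for General Losses

We return to the original scaling and fix one phase, so $E\ge\epsilon$. For all $X$ and $X'$,
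$$
\tfrac1{2\rho}\|X-X'\|_H^2\le f(X)-f(X')-\langle\nabla f(X'),X-X'\rangle\le\tfrac12\|X-X'\|_H^2 . \tag{10}
$$
Since $f$ is also $\mu$-strongly convex, we have $\|X_0-X^*\|_H^2\le2\rho E$ and $\|X_0-X^*\|_F^2\le2E/\mu$.

**Lemma A.6.** *For all $X$, $\|S^{1/2}X\|_*\ge\|X\|_*$. Moreover, $\bar\lambda\big(\|S^{1/2}X^*\|_*-\|X^*\|_*\big)\le E/4$.*

*Proof.* The first claim follows from $S\succeq I$.

Put $S_1=I+\gamma'(I-\Pi_1)$. The matrix $S^{1/2}X^*$ has the same nonzero singular values as the vertical stack of $S_1^{1/2}X^*$ and $\sqrt\nu(I-\Pi_2)H^{1/2}X^*$. So its trace norm is at most the sum of theirs.

Let $X^*=U\Sigma V^\top$ be a compact SVD. For the first block,
$$
\|S_1^{1/2}X^*\|_*\le\tfrac12\big(\|S_1^{1/2}U\Sigma^{1/2}\|_F^2+\operatorname{tr}\Sigma\big)=\|X^*\|_*+\tfrac{\gamma'}2\|(I-\Pi_1)U\Sigma^{1/2}\|_F^2 .
$$
In case (i) the last term vanishes. In case (iii) it is at most $\epsilon/(128\lambda)$. In case (ii), the Eckart–Young theorem gives $\|(I-\Pi_1)X^*\|_F\le2\|X_0-X^*\|_F$, so the term is at most
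$$
\frac{\gamma'}2\cdot\frac{8E}{\mu\sigma_{\min}(X^*)}\le\frac{E}{16\lambda}.
$$
In every case it is at most $E/(8\bar\lambda)$.

The second block has rank at most $s$. By Eckart–Young again, its trace norm is at most
$$
2\sqrt{\nu s}\,\|X_0-X^*\|_H\le\sqrt{8\rho\nu sE}\le E/(8\bar\lambda).\qquad∎
$$

Let $C_t=HX_t-\nabla f(X_t)$. In the variable $S^{1/2}X$, step 3 of Algorithm 2 is problem (2) with data
$$
\tilde H=S^{-1/2}HS^{-1/2},\qquad \tilde C_t=S^{-1/2}C_t .
$$

**Lemma A.7.** *Let $m=0$ if $\rho=1$, and $m=\lceil2^{20}\rho^2s/\gamma\rceil$ otherwise. If $\|X_t-X^*\|_H^2\le2\rho E$, then*
$$
\sigma_{4s+m+1}(\tilde C_t)^2\le(1-\gamma/130)\lambda^2 .
$$

*Proof.* Let $G=-\nabla f(X^*)$, so $\|G\|\le\lambda$. By (10), the function $\frac12\|X\|_H^2-f(X)$ is convex and $(1-1/\rho)$-smooth in the $H$-norm. Its gradient at $X_t$ is $C_t$. Hence
$$
C_t=G+HX^*+H^{1/2}\Xi,\qquad \|\Xi\|_F^2\le2\rho E,
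$$
and $\Xi=0$ if $\rho=1$.

Consider vectors $x$ that satisfy the following conditions:

- $\Pi_1x=0$, $\Pi_2H^{1/2}x=0$ and $X^{*\top}Hx=0$;
- $x$ is orthogonal to the top $s$ left singular vectors of $G$;
- $H^{1/2}x$ is orthogonal to the top $m$ left singular vectors of $\Xi$.

These are at most $4s+m$ linear conditions. They imply $x^\top Sx=(1+\gamma')\|x\|^2+\nu\|x\|_H^2$. If $\rho>1$, they also imply
$$
\|C_t^\top x\|\le\sigma_{s+1}(G)\|x\|+\sqrt{2\rho E/m}\,\|x\|_H .
$$
By Cauchy–Schwarz,
$$
\|C_t^\top x\|^2\le\Big(\frac{\sigma_{s+1}(G)^2}{1+\gamma'}+\frac{2\rho E}{m\nu}\Big)\,x^\top Sx .
$$
If $\rho=1$, the same bound holds without the second term. The first term is at most $(1-\gamma/65)\lambda^2$ in each of the three cases. The second is at most $4096\rho^2s\lambda^2/m\le\gamma\lambda^2/130$. The Courant–Fischer theorem completes the proof. ∎

*Proof of Theorem 4.5 for the penalized problem.*

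**Progress in one phase.** Let $X^+$ be the exact minimizer of
$$
q_t(X)=f(X_t)+\langle\nabla f(X_t),X-X_t\rangle+\tfrac12\|X-X_t\|_H^2+\lambda\|S^{1/2}X\|_* .
$$
By (10) and Lemma A.6,
$$
q_t\ge F,\qquad q_t(X^*)\le F(X^*)+\tfrac E4+\tfrac12(1-1/\rho)\|X_t-X^*\|_H^2 . \tag{11}
$$
Strong convexity gives $q_t(X^*)\ge q_t(X^+)+\frac12\|X^+-X^*\|_H^2$. Suppose $X_{t+1}$ is within a small enough inverse-polynomial distance of $X^+$. Allowing $E/4$ for this error, we get
$$
2\big(F(X_{t+1})-F(X^*)\big)+\|X_{t+1}-X^*\|_H^2\le(1-1/\rho)\|X_t-X^*\|_H^2+\tfrac34E . \tag{12}
$$
By induction, $\|X_t-X^*\|_H^2\le2\rho E$ throughout the phase, so Lemma A.7 applies at every step. Summing (12) and using convexity, the output has gap at most $\rho E/\lceil8\rho\rceil+3E/8\le E/2$.

**Implementation.** The matrices $H$ and $S$ and their inverses have polynomial norms. Let $U$ be $X_0$ times the eigenvectors of $X_0^\top HX_0$ for its at most $s$ largest nonzero eigenvalues. Then
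$$
H^{1/2}\Pi_2H^{1/2}=HU(U^\top HU)^{-1}U^\top H,
$$
so no square root of $H$ is needed.

For a shift $u\ge0$, both $S+uI$ and $H+uS$ are nonnegative combinations of $H$ and $I$, minus an explicit matrix of rank at most $2s$. By the Woodbury formula, applying either inverse takes one ridge solve and $O(ds)$ operations, after $2s$ solves per shift.

On a polynomial range, $x^{-1/2}$ is approximated to any inverse-polynomial accuracy by a positive combination of $\tilde O(1)$ functions $1/(x+u)$ with $u\ge0$ [12]. So we obtain a fixed matrix $W$, within any prescribed inverse-polynomial distance of $S^{-1/2}$, such that applying $W$ or $W^\top$ costs $\tilde O(1)$ ridge solves.

We run Algorithm 1 on $(W^\top HW,\ W^\top C_t)$ and multiply its output by $W$. Products with these two matrices are exact, as Theorem 4.2 requires. The shifted solves may be approximate, and we obtain them from
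$$
(\tilde H+uI)^{-1}=S^{1/2}(H+uS)^{-1}S^{1/2},\qquad S^{1/2}\approx SW .
$$
For accurate enough $W$, at least half of the gap in Lemma A.7 remains. By strong convexity, the minimizer moves by only an inverse-polynomial amount.

**Cost.** There are $\tilde O(1)$ phases. Each makes $O(\rho)$ calls to Algorithm 1, with $k=4s+m$ and gap $\Omega(\gamma)$. This gives $T=\tilde O(\rho(s+m)/\sqrt\gamma)$, as claimed.

The iterates are stored in factored form, and their ranks sum to $\tilde O(T)$. So forming all the matrices $AX_t$ takes $\tilde O(T(\mathrm{nnz}(A)+nc))$ operations. We have $C_t=A^\top(\beta AX_t-Y_t)/n$, where $Y_t$ has rows $\nabla f_i(X_t^\top a_i)^\top$. A product with $C_t$ or $C_t^\top$ therefore costs $O(\mathrm{nnz}(A)+nc)$. For the quadratic loss, $C_t=\frac\beta nA^\top Y$ at every step, and $AX_t$ need not be formed. ∎

### A.8 Convergence over the Trace Norm Ball

*Proof of Theorem 4.5 for the constrained problem.* Since $\lambda=\|\nabla f(X^*)\|>0$, we have $\|X^*\|_*=\tau$, and $X^*$ minimizes $F$ with this $\lambda$. The value of $\lambda$ is unknown. We try each power of two in a polynomial range as $\bar\lambda$ and keep the best feasible output. So we may assume $\bar\lambda\in[\lambda,2\lambda]$. Lemmas A.6 and A.7 hold unchanged.

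Let $k=4s+m$. At step $t$, use block Krylov iteration to estimate $\sigma_{k+1}(\tilde C_t)$, with relative error a small constant times $\gamma$. Enlarge the estimate by a factor $1+\gamma/1000$, and raise it to $\bar\lambda/2$ if it is smaller. By Lemma A.7, the result $\lambda_t$ satisfies
$$
\bar\lambda/2\le\lambda_t\le\lambda,\qquad \sigma_{k+1}(\tilde C_t)^2\le(1-\Omega(\gamma))\lambda_t^2 .
$$

Replace the penalty in $q_t$ by $\lambda\tau+\psi_t(\|S^{1/2}X\|_*)$, where
$$
\psi_t(x)=\max_{\lambda'\in[\lambda_t,\bar\lambda]}\lambda'(x-\tau).
$$
The unknown constant $\lambda\tau$ does not affect the minimizer. The function $\psi_t$ is convex and increasing. It satisfies $\psi_t(x)\ge\lambda(x-\tau)$ for all $x$, and $\psi_t(x)=\bar\lambda(x-\tau)$ for $x\ge\tau$. By Lemma A.6, both inequalities in (11) still hold, and hence so does (12).

It remains to minimize the modified $q_t$. For each $\lambda'\in[\lambda_t,\bar\lambda]$, Theorem 4.2 computes the solution $\tilde X(\lambda')$ of (2) with data $(\tilde H,\tilde C_t,\lambda')$. The dual function is concave in $\lambda'$, with derivative $\|\tilde X(\lambda')\|_*-\tau$. By strong convexity, $\tilde X(\lambda')$ is Lipschitz in $\lambda'$ with a polynomial constant. So $\tilde O(1)$ bisection steps on the derivative make the duality gap inverse-polynomially small. This determines the minimizer to the accuracy needed in (12).

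In cases (i) and (ii), $\gamma$ does not depend on $\epsilon$. With $\tilde O(1)$ phases we therefore reach any inverse-polynomial distance from $X^*$. Rescaling the result into the ball gives a feasible point whose objective gap is at most $\epsilon$. ∎
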